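\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts,cite}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}

\def\R{{\mathbb R}}
\def\idty{{\operatorname{Id}}}
\def\vol{{\operatorname{vol}}}
\def\dist{{\operatorname{dist}}}
\def\cC{{\mathcal C}}\def\cE{{\mathcal E}}\def\cF{{\mathcal F}}
\def\cG{{\mathcal G}}\def\cH{{\mathcal H}}\def\cM{{\mathcal M}}
\def\cR{{\mathcal R}}\def\cT{{\mathcal T}}\def\cU{{\mathcal U}}
\def\cW{{\mathcal W}}\def\cX{{\mathcal X}}\def\cY{{\mathcal Y}}
\def\cZ{{\mathcal Z}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{notations}{Notation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\title{\LARGE\bf Minimum-Energy Gramian Synthesis for Almost Every Calm Target of a Control-Affine System}
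\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tamekue, Yu and Ching obtain a minimum-energy control for a control-affine system on $\R^d$ as the fixed point of a Gramian synthesis map. They assume invertibility, self-mapping and contractivity, and prove minimality within a class of controls. We keep their regularity assumptions and replace these three hypotheses by calmness of the target. This is a one-sided Lipschitz bound on the minimum energy, and it is necessary for a unique minimizer with an invertible Gramian. For almost every calm target, the minimizer among all $L^2$ controls is unique, its endpoint Gramian is invertible, and the Picard iteration of a modified synthesis map converges to it geometrically from every control of nearly optimal penalized cost. One condition number bounds both the asymptotic rate and, from below, the excess energy of competing controls. For given bounds on the energy and the calmness constant, this number exceeds $s$ only on a set of targets of volume $O(1/s)$. The calm targets with several minimizers have Hausdorff dimension at most $d-1$. Both bounds are sharp, and singular minimizers are allowed. Every reachable target is calm for fully actuated systems, the unicycle, and cascades of any dimension with surjective couplings.
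\end{abstract}

\section{Introduction}

For a controllable linear system, one inversion of Kalman's Gramian gives the minimum-energy control $\bar u$ for any target~\cite{coron}. Every other control $w$ with the same endpoint satisfies $\|w\|_{L^2}^2=\|\bar u\|_{L^2}^2+\|w-\bar u\|_{L^2}^2$. The minimizer is thus unique, computable, and separated from its competitors by an explicit amount of energy.

For nonlinear systems, minimizers may be multiple. They may also be singular, meaning that the differential of the endpoint map is not onto. For smooth complete sub-Riemannian structures, Rifford and Tr\'elat~\cite{rt} and Agrachev~\cite{agrachev} showed that neither happens on an open dense set of targets; Barilari and Boarotto~\cite{bb} treat systems with drift. Statements about \emph{almost every} target require more. Cannarsa and Rifford~\cite{cr} prove that the minimum energy is semiconcave when there are no singular minimizers. In the smooth sub-Riemannian case, Rifford~\cite{rifford} shows that singular minimizers reach only a null set if the distance has a Lipschitz support function from below almost everywhere. Sard's theorem cannot be applied to the endpoint map itself, which may have no regular value~\cite{lrt}. In finite dimensions, generic quadratic growth is known for semi-algebraic problems~\cite{dil}.

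We consider the minimization of $\frac12\int_{t_0}^T|u(t)|^2dt$ under the constraint $x(T)=y$, for the system
\begin{equation}\tag{$\Sigma$}\label{sys}
\dot x(t)=N_t(x(t))+B_t(x(t))u(t),\quad x(t_0)=x^0,
\end{equation}
with $x(t)\in\R^d$ and $u(t)\in\R^k$. Building on~\cite{tc}, Tamekue, Yu and Ching~\cite{tyc} write the multiplier rule for this problem as a fixed-point equation $u=\cZ(u)$; see~\cite{yu} for an implementation. Their main theorem assumes that a class of controls with uniformly invertible Gramians is nonempty, that $\cZ$ preserves it, and that an iterate of $\cZ$ is a contraction on a bounded part of it. The fixed point then has the least energy among the steering controls in that part.

This article turns hypotheses of this kind into conclusions. We ask only that the target be \emph{calm} (Definition~\ref{def:calm}), which is necessary for a unique nonsingular minimizer. Our contributions are: (i) a synthesis map that is defined for all controls and has explicit invariant classes for every system; (ii) for almost every calm target, geometric Picard convergence to the minimizer over all of $L^2$, from initial guesses that we construct; (iii) a nonlinear form of the Pythagorean identity above, with a sharp bound on the distribution of its constant over calm targets; and (iv) on the calm targets, uniqueness outside a set of dimension at most $d-1$ and Lipschitz dependence on the target in the mean. Two examples show that exceptional targets must be allowed and that $\cZ$ must be modified.

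Almost-everywhere uniqueness is already known in the settings of~\cite{cr,rifford}, and under semiconcavity (iv) follows by standard arguments. To our knowledge, (ii) and (iii) are new, as is (iv) without semiconcavity. Several tools are borrowed. The link between calmness and exact penalties is due to Clarke and Burke~\cite{clarke,burke}. Our map is a damped Gauss--Newton step for an exact penalty~\cite{fletcher}, and deducing linear convergence from an error bound is standard~\cite{dl}. That a support function from below yields a multiplier is used in~\cite{rt,agrachev}. Measuring contact sets of paraboloids is the Alexandrov--Bakelman--Pucci method~\cite{savin}. Our main step is to perform that measurement in the space of initial costates, where no upper bound on the Hessian of the minimum energy is needed.

Section~\ref{s:ass} fixes the assumptions, and Section~\ref{s:gram} introduces the Gramians, calm targets and extremals. Section~\ref{s:main} contains the synthesis and the main theorem. Examples are in Section~\ref{s:ex}, conclusions in Section~\ref{s:concl}, and the longer proofs in Appendix~\ref{s:app}.

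\section{Standing assumptions and the endpoint map}\label{s:ass}

The regularity assumptions of~\cite{tyc} are in force throughout.

\begin{assumption}\label{ass}
The maps $N_t(x)\in\R^d$ and $B_t(x)\in\R^{d\times k}$ are measurable in $t$ and $C^2$ in $x$, and $t\mapsto N_t(0)$ is essentially bounded. On $[t_0,T]\times\R^d$,
\[
\begin{gathered}
\|D_xN_t\|\le\Lambda_1,\quad \|D_x^2N_t\|\le\Lambda_2,\quad \|B_t\|\le\|B\|_\infty,\\
\|D_xB_t\|\le L_B,\quad \|D_x^2B_t\|\le L_{DB}.
\end{gathered}
\]
\end{assumption}

\begin{notations}
We fix $x^0$ and set $\delta t_0:=T-t_0$. The spaces $\cX:=L^2((t_0,T);\R^k)$ and $\cY:=L^\infty((t_0,T);\R^k)$ have norms $\|\cdot\|$ and $\|\cdot\|_\infty$. We write $\vol$ for Lebesgue outer measure and $\cH^{d-1}$ for Hausdorff measure. The \emph{data} are $\delta t_0$ and the five bounds above. Constants $C$ may change from line to line. Unless stated otherwise, they depend only on the data, on $d$, and on the parameter $\kappa$ introduced below. Constants $C_y$ may also depend on the system and the target.
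\end{notations}

Let $x_u$ be the trajectory of $u$, let $\cE(u):=x_u(T)$, and put $A_t(x,u):=D_x[N_t(x)+B_t(x)u]$. The next lemma is standard; a proof is in Section~\ref{a:basic}.

\begin{lemma}\label{lem:E}
The map $\cE:\cX\to\R^d$ is $C^2$ and weakly sequentially continuous. One has $D\cE(u)^*\lambda=B_t(x_u)^\top p$, where
\begin{equation}\label{adj}
\begin{gathered}
\dot p=-A_t(x_u,u)^\top p,\qquad p(T)=\lambda,\\
|p(t)|\le|\lambda|\exp\big(\Lambda_1\delta t_0+L_B\sqrt{\delta t_0}\,\|u\|\big).
\end{gathered}
\end{equation}
On the ball of radius $R$ in $\cX$, $D\cE$ and $D^2\cE$ are bounded and
\begin{equation}\label{Linf}
\|D\cE(u)^*\lambda-D\cE(v)^*\lambda\|_\infty\le C|\lambda|\,\|u-v\|,
\end{equation}
with constants depending only on $R$ and the data.
\end{lemma}

We also use Rademacher's theorem and the area formula~\cite{eg}. For a locally Lipschitz $f:\R^d\to\R^d$ and a measurable set $P$, the latter reads
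\[
\int_P|\det Df|\,dq=\int_{\R^d}\#\big(P\cap f^{-1}(y)\big)\,dy .
\]
Hence almost every $y$ is a \emph{regular value} of $f$: at each preimage of $y$, the derivative $Df$ exists and is invertible.

\section{Gramians, calm targets and extremals}\label{s:gram}

Let $\Phi_{s,t}$ be the flow of $N_t$, and set
\[
L_uv:=\int_{t_0}^TD\Phi_{t,T}(x_u(t))B_t(x_u(t))v(t)\,dt.
\]
By~\cite[Theorem~3.2]{tc}, $L_uu=\cE(u)-\cE(0)$ for $u\in\cY$. The endpoint Gramian, the mixed Gramian and the synthesis map of~\cite{tyc}, with reference time $T$, are
\[
\begin{gathered}
\cM(u):=D\cE(u)D\cE(u)^*,\qquad \cG(u):=L_uD\cE(u)^*,\\
\cZ(u):=D\cE(u)^*\cG(u)^{-1}\big(y-\cE(0)\big).
\end{gathered}
\]
If $\cG(u)$ is invertible, so is $\cM(u)$. The minimum energy is
\[
V(y):=\inf\{\tfrac12\|u\|^2:u\in\cX,\ \cE(u)=y\}.
\]
We call $y$ \emph{reachable} if $V(y)<\infty$. By Lemma~\ref{lem:E} the infimum is then attained, and $V$ is lower semicontinuous. A \emph{minimum-energy control} always means a minimizer over all of $\cX$.

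\begin{definition}\label{def:calm}
For $\kappa\ge1$, let $\cC_\kappa$ be the set of $y$ such that $V(y)\le\kappa^2/4$ and
\begin{equation}\label{calm}
V(y')\ge V(y)-\tfrac\kappa2|y'-y|\qquad\forall y'\in\R^d.
\end{equation}
A target is \emph{calm} if it lies in some $\cC_\kappa$.
\end{definition}

The sets $\cC_\kappa$ are compact and increase with $\kappa$. Since $V\ge0$, a target near which $V$ is finite and Lipschitz is calm.

\begin{lemma}\label{lem:calm}
A reachable target is calm if $\cM$ is invertible at each of its minimum-energy controls.
\end{lemma}

\begin{proof}
Otherwise there are $y_n$ with $V(y_n)<V(y)-n|y_n-y|$, and so $y_n\to y$. Along a subsequence, minimum-energy controls $u_n$ for $y_n$ converge weakly to some $u$. Then $\cE(u)=y$ and $\limsup\|u_n\|^2\le2V(y)\le\|u\|^2$. Hence $u_n\to u$ strongly and $u$ is a minimum-energy control. As $D\cE(u)$ is onto, the implicit function theorem gives $w_n$ with $\cE(w_n)=y$ and $\|w_n-u_n\|\le C_y|y_n-y|$. Thus $V(y)\le V(y_n)+C_y|y_n-y|$, a contradiction for large $n$.
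\end{proof}

From now on, fix $\kappa\ge1$. Define
\[
\begin{gathered}
g(e):=\kappa|e|+\tfrac12|e|^2,\qquad S(\lambda):=(1-\kappa/|\lambda|)_+\lambda,\\
\phi_y(u):=\tfrac12\|u\|^2+g(y-\cE(u)),\qquad V_\kappa(y):=\min_{\cX}\phi_y,\\
\cU_y:=\{\phi_y\le\kappa^2/2\},\qquad\Omega:=\{V_\kappa\le\kappa^2/2\},
\end{gathered}
\]
with $S(0)=0$. The map $S$ is $1$-Lipschitz, and $\lambda\in\partial g(e)$ if and only if $e=S(\lambda)$. Any given control lies in $\cU_y$ once $\kappa$ is large. If $u\in\cU_y$, then $\|u\|\le\kappa$ and $|y-\cE(u)|\le\kappa/2$, so
\begin{equation}\label{lip}
\phi_{y'}(u)\le\phi_y(u)+2\kappa|y'-y|\quad\text{for }|y'-y|\le1.
\end{equation}
The residuals of the minimizers of $\phi_y$ are locally bounded in $y$, so the same comparison shows that $V_\kappa$ is locally Lipschitz on $\R^d$. The set $\Omega$ is compact.

For $y\in\cC_\kappa$, \eqref{calm} gives $\phi_y(u)\ge V(y)+\frac\kappa2|y-\cE(u)|$. Therefore the penalty is exact: \emph{if $y\in\cC_\kappa$, then $V_\kappa(y)=V(y)$, and the minimizers of $\phi_y$ are the minimum-energy controls.} By~\eqref{lip}, $\Omega$ contains the $1/8$-neighborhood of $\cC_\kappa$.

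To parametrize extremals, set
\[
\rho:=2\kappa\exp\big(\Lambda_1\delta t_0+2\kappa L_B\sqrt{\delta t_0}\big),\qquad Q:=[-\rho,\rho]^d,
\]
and let $\operatorname{pr}$ be the projection onto the closed ball of radius $\rho$ in $\R^d$. For a defect $\xi\in\cX$, consider
\begin{equation}\label{ham}
\begin{gathered}
\dot x=N_t(x)+B_t(x)u,\qquad\dot p=-A_t(x,u)^\top p,\\
u=B_t(x)^\top\operatorname{pr}(p)+\xi.
\end{gathered}
\end{equation}
If $\|u\|\le2\kappa$ and $|\lambda|\le2\kappa$, the costate in~\eqref{adj} satisfies $|p|\le\rho$. In that case $(x_u,p,u)$ solves~\eqref{ham} with $\xi=u-D\cE(u)^*\lambda$.

\begin{lemma}\label{lem:stab}
Let $(x,p,u)$ solve~\eqref{ham} with defect $\xi$ and $|p|\le R$. Let $(x',p',u')$ solve it with zero defect, and put $a:=|x-x'|+|p-p'|$. For $\tau\in\{t_0,T\}$,
\[
\|a\|_\infty+\|u-u'\|\le C\big(a(\tau)+\|\xi\|\big),
\]
where $C$ depends only on $R$, $\kappa$ and the data. If $\xi=0$, the same bound holds for $\|u-u'\|_\infty$.
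\end{lemma}

\begin{proof}
We have $|u'|\le\rho\|B\|_\infty$ and $|u-u'|\le Ca+|\xi|$. In the right-hand sides of the two differential equations, replace first $u$ by $u'$, then $x$ by $x'$, then $p$ by $p'$. This gives $|\dot a|\le C(a+|\xi|)$, and Gr\"onwall's lemma concludes.
\end{proof}

For $\xi=0$, system~\eqref{ham} has linear growth. Let $(x^q,p^q,u^q)$ be its solution with $x(t_0)=x^0$ and $p(t_0)=q$, and set
\[
X(q):=\cE(u^q),\quad\ell(q):=p^q(T),\quad Y:=X+S\circ\ell.
\]
By Lemma~\ref{lem:stab}, these maps and $q\mapsto u^q\in\cY$ are locally Lipschitz on $\R^d$, with constant $C$ on $Q$. Moreover, $(Y(q),\ell(q))$ determines $q$. Suppose that $u\in\cU_y$ and $\lambda\in\R^d$ satisfy
\begin{equation}\label{stat}
u=D\cE(u)^*\lambda,\qquad y-\cE(u)=S(\lambda).
\end{equation}
Then $|\lambda|\le2\kappa$ and the defect vanishes. Hence, for some $q\in Q$,
\begin{equation}\label{param}
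u=u^q,\qquad\lambda=\ell(q),\qquad y=Y(q).
\end{equation}

\section{Main Results: synthesis for calm targets}\label{s:main}

Fix $y\in\Omega$. For $u\in\cX$, put $r_u:=y-\cE(u)+D\cE(u)u$ and
\[
\psi_u(v):=\tfrac12\|v\|^2+g\big(r_u-D\cE(u)v\big).
\]
This function is $1$-strongly convex, and $\psi_u(u)=\phi_y(u)$. Its unique minimizer $\cW(u)$ is characterized by the Gramian equation
\begin{equation}\label{W}
\cW(u)=D\cE(u)^*\lambda,\qquad\cM(u)\lambda+S(\lambda)=r_u.
\end{equation}
In particular, \eqref{W} is solvable even if $\cM(u)$ is singular. If $\cM(u)$ is invertible and $|\cM(u)^{-1}r_u|\le\kappa$, then $\lambda=\cM(u)^{-1}r_u$ solves it. Our synthesis map is
\begin{equation}\label{T}
\cT(u):=(1-\theta)u+\theta\,\cW(u),\qquad\theta:=1/(4C_0).
\end{equation}
Here $C_0:=1+\kappa(1+b_1)b_2$, and $b_j$ is the bound of Lemma~\ref{lem:E} for $\|D^j\cE\|$ on the ball of radius $\kappa$. The step $\theta$ does not depend on the target.

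\begin{lemma}\label{lem:self}
Let $u\in\cU_y$ and $\Delta(u):=\phi_y(u)-\psi_u(\cW(u))$. Then $\Delta(u)\ge\frac12\|\cW(u)-u\|^2$ and
\begin{equation}\label{descent}
\phi_y(\cT(u))\le\phi_y(u)-\tfrac\theta2\Delta(u).
\end{equation}
Thus $\cT$ preserves $\{\phi_y\le c\}$ for every $c\le\kappa^2/2$. Its fixed points are the solutions of~\eqref{stat}, and they include all minimizers of $\phi_y$.
\end{lemma}

\begin{proof}
The first bound is strong convexity. For $\|v\|\le\kappa$, the arguments of $g$ in $\phi_y(v)$ and $\psi_u(v)$ lie in a ball on which $g$ is $2\kappa(1+b_1)$-Lipschitz. Taylor's formula gives
\begin{equation}\label{model}
|\phi_y(v)-\psi_u(v)|\le C_0\|v-u\|^2.
\end{equation}
Since $\psi_u(\cW(u))\le\kappa^2/2$, both $\cW(u)$ and $\cT(u)$ have norm at most $\kappa$. Convexity and~\eqref{model} then yield
\[
\phi_y(\cT(u))\le\phi_y(u)-\theta\Delta(u)+2C_0\theta^2\Delta(u),
\]
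which is~\eqref{descent}. At a minimizer, \eqref{descent} forces $\Delta(u)=0$. Finally, \eqref{W} with $\cW(u)=u$ is equivalent to~\eqref{stat}.
\end{proof}

\begin{lemma}\label{lem:conv}
Let $y\in\Omega$ be a regular value of $Y$. Then $\cT$ has finitely many fixed points in $\cU_y$. From every $u^{(0)}\in\cU_y$, the iteration $u^{(m+1)}=\cT(u^{(m)})$ converges geometrically in $\cX$ to one of them.
\end{lemma}

Lemma~\ref{lem:conv} is proved in Section~\ref{a:conv}. To single out the global minimizer, define the \emph{condition number} $\Theta(y)$ as the least $\Theta\ge1$ such that some minimizer $\bar u$ of $\phi_y$ satisfies
\begin{equation}\label{growth}
\|w-\bar u\|^2\le2\Theta\,\big(\phi_y(w)-V_\kappa(y)\big)\qquad\forall w\in\cX.
\end{equation}
If there is no such number, set $\Theta(y)=\infty$. For $s\ge1$, let $\Gamma_s$ be the set of $y\in\Omega$ for which some $\lambda\in\R^d$ satisfies
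\begin{equation}\label{touch}
V_\kappa(y+\zeta)\ge V_\kappa(y)+\langle\lambda,\zeta\rangle-\tfrac s2|\zeta|^2\quad\forall\zeta\in\R^d.
\end{equation}

\begin{lemma}\label{lem:growth}
If $y\in\Omega$ and $\lambda$ satisfy~\eqref{touch}, then every minimizer of $\phi_y$ satisfies~\eqref{stat} with this $\lambda$. Moreover $\Theta(y)\le Cs$, where $C$ depends only on $\kappa$ and the data.
\end{lemma}

\begin{lemma}\label{lem:abp}
The set $\Gamma_s$ is compact, and $\vol(\Omega\setminus\Gamma_s)\le C/s$.
\end{lemma}

These two lemmas are proved in Sections~\ref{a:growth} and~\ref{a:abp}. Together they give
\begin{equation}\label{tail}
\vol\{y\in\Omega:\Theta(y)>s\}\le C/s\qquad\forall s>0.
\end{equation}

\begin{theorem}[Main Theorem]\label{thm}
Let Assumption~\ref{ass} hold, and let $\kappa\ge1$.

\emph{(a)} For every $y\in\cC_\kappa$, each minimum-energy control $\bar u$ lies in $\cY$ and is a fixed point of $\cT$. For some $\lambda\in\R^d$,
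\begin{equation}\label{formula}
\begin{gathered}
\bar u=D\cE(\bar u)^*\lambda,\qquad\cG(\bar u)\lambda=y-\cE(0),\\
\|\bar u\|^2=\lambda^\top\cM(\bar u)\lambda.
\end{gathered}
\end{equation}

\emph{(b)} For all $s>0$, $\vol\{y\in\cC_\kappa:\Theta(y)>s\}\le C/s$. If $y\in\cC_\kappa$ and $\Theta(y)<\infty$, then every $w\in\cX$ steering~\eqref{sys} to $y$ satisfies
\begin{equation}\label{pyth}
\|w\|^2\ge\|\bar u\|^2+\Theta(y)^{-1}\|w-\bar u\|^2.
\end{equation}

\emph{(c)} The minimum-energy control is unique for all $y\in\cC_\kappa$ outside a set of $\sigma$-finite $\cH^{d-1}$ measure.

\emph{(d)} For almost every $y\in\cC_\kappa$, the Gramian $\cM(\bar u)$ is invertible, and $\cT$ is a contraction near $\bar u$ for an equivalent norm of $\cX$. There is $\gamma(y)>0$ such that $\cT$ maps
\[
\cF_y:=\{u\in\cX:\phi_y(u)\le V(y)+\gamma(y)\}
\]
into itself and has no fixed point there but $\bar u$. For every $u^{(0)}\in\cF_y$, the Picard iterates satisfy
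\begin{equation}\label{rate}
\limsup_{m\to\infty}\|u^{(m)}-\bar u\|^{1/m}\le1-\theta/\Theta(y)<1.
\end{equation}
If also $u^{(0)}\in\cY$, then~\eqref{rate} holds in the norm of $\cY$.
\end{theorem}

\begin{remark}
Whenever $\cG(\bar u)$ is invertible, \eqref{formula} is the control formula and energy identity of~\cite{tyc}. The calm targets are the union of the $\cC_\kappa$ over integers $\kappa$. By Lemma~\ref{lem:calm}, they therefore coincide, up to a null set, with the targets that have a unique minimum-energy control with invertible $\cM$. In this sense calmness cannot be weakened. For linear systems $\Theta=1$, and~\eqref{pyth} is the Pythagorean identity.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm}]
(a) The control $\bar u$ minimizes $\phi_y$. By Lemma~\ref{lem:self}, it is a fixed point and $\bar u=D\cE(\bar u)^*\lambda\in\cY$. Applying $L_{\bar u}$ gives the second identity in~\eqref{formula}, and taking norms gives the third.

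(b) The volume bound follows from~\eqref{tail}. If $\cE(w)=y$, then~\eqref{growth} becomes~\eqref{pyth}.

(c) For $\eta>0$, let $D_\eta$ be the set of $y\in\cC_\kappa$ having two minimum-energy controls with $\|u_1-u_2\|\ge\eta$. Let $y\in D_\eta$ and $|y'-y|\le h\le1/8$, so that $y'\in\Omega$. Using~\eqref{lip} twice,
\[
\phi_{y'}(u_j)\le V_\kappa(y)+2\kappa h\le V_\kappa(y')+4\kappa h,\quad j=1,2.
\]
Then~\eqref{growth} gives $\eta^2\le32\kappa h\,\Theta(y')$. By~\eqref{tail}, the $h$-neighborhood of $D_\eta$ has volume at most $Ch\eta^{-2}$. A maximal $2h$-separated subset of $D_\eta$ thus has at most $C\eta^{-2}h^{1-d}$ points, and the balls of radius $2h$ about them cover $D_\eta$. Hence $\cH^{d-1}(D_\eta)\le C\eta^{-2}$. Take the union over $\eta=1/n$.

(d) Let $y\in\cC_\kappa$ be a regular value of both $X$ and $Y$, with $\Theta:=\Theta(y)<\infty$. This excludes only a null set. By~\eqref{param}, $\bar u=u^q$ with $X(q)=y$. If $D\cE(\bar u)^*\nu=0$, then
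\[
\langle\nu,X(q')-X(q)\rangle=O(\|u^{q'}-u^q\|^2)=O(|q'-q|^2).
\]
So $\nu^\top DX(q)=0$, and $\nu=0$. Thus $\cM(\bar u)$ is invertible.

By Lemma~\ref{lem:conv} there are finitely many other fixed points in $\cU_y$, and each has $\phi_y>V(y)$. Choose $\gamma(y)\in(0,\kappa^2/4]$ so that $\cF_y$ contains none of them. By Lemmas~\ref{lem:self} and~\ref{lem:conv}, the closed set $\cF_y$ is invariant and every orbit in it converges to $\bar u$.

It remains to compute $D\cT(\bar u)$. By~\eqref{calm}, $\bar u$ minimizes $\frac12\|u\|^2+\frac\kappa2|\cE(u)-y|$. Directional derivatives give
\[
\langle\lambda,D\cE(\bar u)v\rangle+\tfrac\kappa2|D\cE(\bar u)v|\ge0\qquad\forall v\in\cX,
\]
so $|\lambda|\le\kappa/2$. Since $\cM(\bar u)^{-1}r_{\bar u}=\lambda$, we have $\cW(u)=D\cE(u)^*\cM(u)^{-1}r_u$ near $\bar u$, and $\cW$ is $C^1$ there. Let $\Pi_u$ be the orthogonal projection onto the range of $D\cE(u)^*$. Then
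\[
\begin{split}
u-\cW(u)={}&(\idty-\Pi_u)\big(u-D\cE(u)^*\lambda\big)\\
&+D\cE(u)^*\cM(u)^{-1}\big(\cE(u)-y\big).
\end{split}
\]
The last factor of each term vanishes at $\bar u$. Put $\Pi:=\Pi_{\bar u}$, and let $H$ be the Hessian at $\bar u$ of the Lagrangian $\frac12\|u\|^2-\langle\lambda,\cE(u)\rangle$. Then $\|H\|\le C_0$ and
\[
D\cT(\bar u)=\idty-\theta\big[(\idty-\Pi)H+\Pi\big].
\]
For $v\in\ker D\cE(\bar u)$, the implicit function theorem gives controls $w_\tau=\bar u+\tau v+o(\tau)$ steering to $y$. Expanding the Lagrangian at its critical point $\bar u$,
\[
\|w_\tau\|^2-\|\bar u\|^2=\tau^2\langle Hv,v\rangle+o(\tau^2).
\]
By~\eqref{pyth}, $\langle Hv,v\rangle\ge\|v\|^2/\Theta$.

In the splitting $\ker\Pi\oplus\operatorname{ran}\Pi$, the operator $D\cT(\bar u)$ is upper triangular. Its diagonal blocks are self-adjoint with norms at most $1-\theta/\Theta$, and its off-diagonal block has norm at most $1$. For the norm $\|(\idty-\Pi)v\|+\beta\|\Pi v\|$, its operator norm is therefore at most $1-\theta/\Theta+1/\beta$. By continuity of $D\cT$, the map $\cT$ has Lipschitz constant at most $1-\theta/\Theta+2/\beta$ on a small ball about $\bar u$. A large $\beta$ gives the contraction, and $\beta\to\infty$ gives~\eqref{rate}.

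Finally, $\cT(\cY)\subset\cY$, and for large $m$ estimate~\eqref{Linf} yields
\[
\begin{split}
\|u^{(m+1)}-\bar u\|_\infty\le{}&(1-\theta)\|u^{(m)}-\bar u\|_\infty\\
&+C_y\|u^{(m)}-\bar u\|.
\end{split}
\]
As $1-\theta\le1-\theta/\Theta$, the rate~\eqref{rate} carries over to $\cY$.
\end{proof}

An initial guess in $\cF_y$ can be found by a classical exclusion test~\cite{neumaier}. Let $L_Y$ be a Lipschitz constant of $Y$ on $Q$. At level $0$, keep $Q$. At level $n$, split each kept cube into $2^d$ equal closed cubes, and keep those whose center $c$ satisfies
\[
|Y(c)-y|\le L_Y\sqrt d\,\rho\,2^{-n}.
\]
Let $w_n$ minimize $\phi_y$ among the controls $u^c$ of the kept centers.

\begin{proposition}\label{pro:seed}
For every $y\in\cC_\kappa$, $\phi_y(w_n)\le V(y)+C2^{-n}$. For almost every $y\in\cC_\kappa$, one has $\|w_n-\bar u\|^2\le C\Theta(y)2^{-n}$, the control $w_n$ lies in $\cF_y\cap\cY$ for all large $n$, and the number of cubes kept at level $n$ is bounded in $n$.
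\end{proposition}

\begin{proof}
A minimum-energy control equals $u^q$ for some $q\in Q$ with $Y(q)=y$. The cubes containing $q$ are never discarded, and $c\mapsto\phi_y(u^c)$ is $C$-Lipschitz on $Q$. This proves the first bound. The next two claims follow from it, from~\eqref{growth} and from $\gamma(y)>0$. If $y$ is a regular value of $Y$, estimate~\eqref{reg} below places the kept centers within $C_y2^{-n}$ of a fixed finite set. This bounds their number.
\end{proof}

The minimum-energy control $\bar u_y$ can jump as the target $y$ varies (Section~\ref{ss:sharp}). It is nevertheless Lipschitz in the mean.

\begin{proposition}\label{pro:bv}
For every $\zeta\in\R^d$,
\[
\int_{\cC_\kappa\cap(\cC_\kappa-\zeta)}\|\bar u_{y+\zeta}-\bar u_y\|_\infty\,dy\le C|\zeta|.
\]
\end{proposition}

The constant in~\eqref{tail} may grow rapidly with $d$. Under coercivity, the proportion of ill-conditioned targets has a bound that is linear in $d$.

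\begin{proposition}\label{pro:dim}
Let $r,\mu>0$, and suppose that $\cM(u)\succeq\mu\,\idty$ whenever $\|u\|\le r$. Set $\kappa:=1+2r+2r/\sqrt\mu$ and $\cR_r:=\{V\le r^2/2\}$. Then $\cR_r\subset\cC_\kappa$, and for all $s>0$,
\[
\vol\{y\in\cR_r:\Theta(y)>s\}\le\frac{C'd}{s}\,\vol(\cR_r),
\]
where $C'$ depends only on $r$, $\mu$ and the data.
\end{proposition}

These two propositions are proved in Sections~\ref{a:bv} and~\ref{a:dim}.

\section{Examples}\label{s:ex}

\subsection{Models for which every reachable target is calm}

By Lemma~\ref{lem:E}, $\cM(u)$ is singular exactly when a nonzero solution of the costate equation satisfies $B_t(x_u)^\top p=0$ almost everywhere. We combine this classical test with Lemma~\ref{lem:calm}. Assumption~\ref{ass} is understood in each case.

\subsubsection{The models of~\cite{tyc}}
In the fully actuated case, $B_t(x)$ is invertible for all $x$ and all $t$ in a set of positive measure. This forces $p=0$.

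In the planar single-input case, $B_t$ is state-independent and Lipschitz in $t$, and $\det(B_t,DN_t(x)B_t-\dot B_t)\ne0$. Differentiating $\langle p,B_t\rangle=0$ shows that $p$ is orthogonal to both columns, so $p=0$.

For the unicycle $\dot x=(u_1\cos x_3,u_1\sin x_3,u_2)$ on $\R^3$, the test gives $p_3=0$ and $p_1\cos x_3+p_2\sin x_3=0$, with $(p_1,p_2)$ constant and nonzero. Then $p_1\sin x_3-p_2\cos x_3\ne0$, and differentiating the two identities gives $u=0$. The endpoint of this control is $x^0$, which is calm because $V(x^0)=0$.

So Theorem~\ref{thm} covers almost every reachable target of these models, including the pendulum and the recurrent network of~\cite{tyc}. No self-map or contractivity condition remains to be checked.

\subsubsection{Underactuated cascades}
Split $x$ into blocks $x_1,\dots,x_n$, and consider
\[
\begin{aligned}
\dot x_j&=N^j_t(x_1,\dots,x_{j+1}),\qquad j<n,\\
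\dot x_n&=N^n_t(x)+b_t(x)u,
\end{aligned}
\]
where $b_t(x)$ and all the matrices $\partial N_t^j/\partial x_{j+1}$ are everywhere onto. The test gives $p_n=0$. If $p_j,\dots,p_n$ vanish and $j\ge2$, the equation for $p_j$ reduces to $(\partial N_t^{j-1}/\partial x_j)^\top p_{j-1}=0$. By induction, $p=0$. Hence the reachable set is open and all its points are calm, whatever the dimension.

\subsubsection{Systems with singular minimizers}
Let $N_t=0$, and let the columns of $B$ be smooth, autonomous and independent. If they span $\R^d$ together with their first Lie brackets at every point, then $V$ is locally Lipschitz~\cite{al}. Every target is therefore calm. For such step-two structures, singular minimizers can occur and semiconcavity can fail~\cite{mm}.

\subsection{Sharpness}\label{ss:sharp}

\subsubsection{The exceptional set}
Take $d=k=1$, $x^0=0$, $N_t=0$ and $[t_0,T]=[0,2]$. Let $f$ be smooth and convex, with $f(x)=\max\{x/2,\,2x-15\}$ for $|x-10|\ge0.1$. Set $B_t=1$ for $t<1$ and $B_t=1/f'$ for $t\ge1$. Then
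\[
f(\cE(u))=f\Big(\int_0^1u\,dt\Big)+\int_1^2u\,dt.
\]
Since $1/2\le f'\le2$, both $\cM$ and $\cG$ lie between positive constants on all of $\cX$. Also,
\[
2V(y)=\min_{a\in\R}\big\{a^2+(f(y)-f(a))^2\big\},
\]
where $a$ stands for $x(1)$. So $V$ is locally Lipschitz, and $\cC_\kappa$ contains a neighborhood of $15$ for large $\kappa$.

Let $y=15$. On $a\le9.9$ the minimum is $180$, at $a=6$. On $a\ge10.1$ it is $180$, at $a=12$. In between, the expression is at least $9.9^2+9.8^2>180$. There are thus two minimum-energy controls, and both are fixed points of $\cZ$. In particular, invertibility and self-mapping alone do not give the uniqueness stated in~\cite[Section~II-D]{yu}.

For $y$ near $15$, consider the best steering controls with $x(1)=6$ and with $x(1)=12$. They are at distance at least $6$ from each other, and both have energy $V(y)+O(|y-15|)$. Any constant for which~\eqref{pyth} holds is therefore at least $c/|y-15|$, for some $c>0$. So the order $1/s$ in Theorem~\ref{thm}(b) is optimal. Appending $d-1$ decoupled integrators gives the same conclusion in $\R^d$. Uniqueness then fails on a hyperplane, so (c) is optimal too.

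\subsubsection{The map $\cZ$ cannot be kept}
Take $d=k=3$, $x^0=0$, $N_t=0$ and $[t_0,T]=[0,1]$. With $e_1,e_2,e_3$ the canonical basis, let
\[
B(x)=\idty+\chi(x_1,x_2)\,Jx\,e_3^\top,\qquad J:=e_2e_1^\top-e_1e_2^\top,
\]
where $\chi$ is smooth, compactly supported and equal to $1$ near $0$. Since $\det B=1$, the system is fully actuated. Since $\dot x_3=u_3$, the only minimum-energy control for $y=\alpha e_3$ is $\bar u\equiv\alpha e_3$. Along its trajectory $B=\idty$ and $A_t=\alpha J$, so
\[
\cM(\bar u)=\idty,\qquad\cG(\bar u)=\int_0^1e^{-\alpha tJ}dt.
\]
For $\alpha=2\pi$, the matrix $\cG(\bar u)$ is singular and $\cZ(\bar u)$ is undefined.

For $\pi<\alpha<2\pi$, it is invertible and has two eigenvalues with real part $\sin\alpha/\alpha<0$. The multiplier is $\alpha e_3$, and $D\cE(u)^*e_3\equiv e_3$ for all $u$. Hence $D\cZ(\bar u)$ takes values in the range of $D\cE(\bar u)^*$. Differentiating $L_u(u-\cZ(u))=\cE(u)-y$ gives $L_{\bar u}(\idty-D\cZ(\bar u))=D\cE(\bar u)$. These two facts imply
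\[
(\idty-D\cZ(\bar u))D\cE(\bar u)^*=D\cE(\bar u)^*\cG(\bar u)^{-1}.
\]
So $\idty-D\cZ(\bar u)$ has an eigenvalue with negative real part. It is isolated and of finite multiplicity, because $D\cZ(\bar u)$ has finite rank.

As $D\cE(\bar u)$ is onto, $V$ is continuous at $\alpha e_3$. By weak compactness and uniqueness, the minimum-energy controls of nearby targets are then close to $\bar u$ in $\cX$, and the eigenvalue persists for them. Thus, on an open set of targets, the global minimizers are linearly unstable fixed points of $(1-\omega)\idty+\omega\cZ$ for every $\omega>0$. Theorem~\ref{thm}(d) is therefore false for $\cZ$ and for all its damped versions.

\section{CONCLUSIONS}\label{s:concl}

For almost every calm target, invertibility of the endpoint Gramian at the minimizer, self-mapping and local contractivity all hold for the map~\eqref{T}. The resulting control has the least energy among all square-integrable steering controls. The bounds on the condition number and on the set of non-uniqueness have optimal order.

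Some limits remain. Theorem~\ref{thm} says nothing about targets that are not calm, and we do not claim that these are negligible for every system. From an initial guess outside $\cF_y$, the limit in Lemma~\ref{lem:conv} may be suboptimal or miss the target. We give no explicit lower bound on $\gamma(y)$, and the search in Proposition~\ref{pro:seed} has a cost at least exponential in $d$.

\appendices
\section{Additional Proofs}\label{s:app}

\subsection{Proof of Lemma~\ref{lem:E}}\label{a:basic}
The right-hand side of~\eqref{sys} is Lipschitz in $x$ with the integrable constant $\Lambda_1+L_B|u(t)|$. This gives existence, uniqueness and the bound in~\eqref{adj}. By dominated convergence, the map
\[
(x,u)\mapsto x-x^0-\int_{t_0}^{\,\cdot}\big(N_t(x)+B_t(x)u\big)dt
\]
is $C^2$ from $C^0\times\cX$ to $C^0$. Its derivative in $x$ is the identity minus a Volterra operator, and so is invertible. The implicit function theorem shows that $\cE$ is $C^2$, and the linearized equation gives the formula for $D\cE(u)^*$.

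On a ball, Gr\"onwall's lemma gives $\|x_u-x_v\|_\infty\le C\|u-v\|$. It then bounds the difference of the two costates by $C|\lambda|\|u-v\|$. This proves~\eqref{Linf}, and hence the bound on $D^2\cE$.

If $u_n\rightharpoonup u$, the trajectories $x_{u_n}$ are bounded in $H^1$, so they are precompact in $C^0$. Every limit point solves the integral equation for $u$. Hence $x_{u_n}\to x_u$ uniformly.\qed

\subsection{Proof of Lemma~\ref{lem:conv}}\label{a:conv}
The set $Q_y:=Q\cap Y^{-1}(y)$ is compact, and it is nonempty by Lemma~\ref{lem:self} and~\eqref{param}. Near each $q_*\in Q_y$ we have $|q-q_*|\le C_y|Y(q)-y|$, because $DY(q_*)$ is invertible. So $Q_y$ is finite and, by compactness of $Q$,
\begin{equation}\label{reg}
\dist(q,Q_y)\le C_y|Y(q)-y|\qquad\forall q\in Q.
\end{equation}
By~\eqref{param}, the finite set $K_y:=\{u^q:q\in Q_y\}$ contains all fixed points in $\cU_y$.

Let $u\in\cU_y$, $h:=\cW(u)-u$, and let $\lambda$ be as in~\eqref{W}. Then
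\begin{equation}\label{approx}
\begin{gathered}
u+h=D\cE(u)^*\lambda,\\
S(\lambda)=y-\cE(u)-D\cE(u)h.
\end{gathered}
\end{equation}
Also $g(S(\lambda))\le\psi_u(\cW(u))\le\kappa^2/2$, so $|\lambda|\le2\kappa$. With $p$ from~\eqref{adj}, the triple $(x_u,p,u)$ thus solves~\eqref{ham} with defect $-h$. For $q:=p(t_0)\in Q$, Lemma~\ref{lem:stab} with $\tau=t_0$ gives
\[
\|u-u^q\|+|\cE(u)-X(q)|+|\lambda-\ell(q)|\le C\|h\|.
\]
With~\eqref{approx}, this yields $|Y(q)-y|\le C\|h\|$. By~\eqref{reg},
\begin{equation}\label{eb}
\dist(u,K_y)^2\le C_y\|h\|^2\le2C_y\Delta(u).
\end{equation}

Along an orbit, the numbers $\Delta_m:=\Delta(u^{(m)})$ are summable by~\eqref{descent}. So the steps and the distances to $K_y$ both tend to zero. Since $K_y$ is finite, $u^{(m)}$ converges to some $u_*\in K_y\cap\cU_y$. Passing to the limit in~\eqref{approx} along a convergent subsequence of multipliers shows that $u_*$ satisfies~\eqref{stat}.

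Put $\delta_m:=\phi_y(u^{(m)})-\phi_y(u_*)\ge0$. For large $m$, \eqref{eb} gives $\|u^{(m)}-u_*\|^2\le C_y\Delta_m$. By the minimality of $\cW(u^{(m)})$ and~\eqref{model},
\[
\delta_m\le\Delta_m+\psi_{u^{(m)}}(u_*)-\phi_y(u_*)\le C_y\Delta_m.
\]
Since $0\le\delta_{m+1}\le\delta_m-\frac\theta2\Delta_m$, the sequence $\delta_m$ decays geometrically. So do $\Delta_m\le2\delta_m/\theta$ and $\|u^{(m)}-u_*\|$.\qed

\subsection{Proof of Lemma~\ref{lem:growth}}\label{a:growth}
No constant in this proof depends on $d$. For $(v,e)\in\cX\times\R^d$, write $\zeta:=\cE(v)+e-y$ and
\[
\Psi(v,e):=\tfrac12\|v\|^2+g(e)-V_\kappa(y)-\langle\lambda,\zeta\rangle+\tfrac s2|\zeta|^2.
\]
Since $\frac12\|v\|^2+g(e)\ge V_\kappa(y+\zeta)$, \eqref{touch} gives $\Psi\ge0$. Let $\bar u$ minimize $\phi_y$, and put $\bar e:=y-\cE(\bar u)$. Then $\Psi(\bar u,\bar e)=0$. Minimality in $v$ gives $\bar u=D\cE(\bar u)^*\lambda$, and minimality in $e$ gives $\lambda\in\partial g(\bar e)$. This is~\eqref{stat}, and so $|\lambda|\le2\kappa$.

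Let $w\in\cX$, $e:=y-\cE(w)$ and $\delta:=\phi_y(w)-V_\kappa(y)$. Then $\Psi(w,e)=\delta$ and $\|w\|^2\le\kappa^2+2\delta$. If $s\delta\ge1$, then
\[
\|w-\bar u\|^2\le4\kappa^2+4\delta\le(4\kappa^2+4)s\delta.
\]
Assume now that $s\delta<1$. Then $\|w\|\le2\kappa$, and $\xi:=w-D\cE(w)^*\lambda$ has norm at most $C$. We bound the defect $\xi$ and the endpoint error separately.

By Lemma~\ref{lem:E}, there is $C_1\ge1$ such that, for $\|v\|\le\|\xi\|$,
\[
0\le\Psi(w+v,e)\le\delta+\langle\xi,v\rangle+\tfrac12C_1s\|v\|^2.
\]
The choice $v=-\xi/(C_1s)$ gives $\|\xi\|^2\le2C_1s\delta$.

The function $g-\langle\lambda,\cdot\rangle$ is $1$-strongly convex and is minimal at $\bar e$. Hence, for $0\le\tau\le1$,
\[
0\le\Psi\big(w,e+\tau(\bar e-e)\big)\le\delta-\tfrac12(\tau-s\tau^2)|e-\bar e|^2.
\]
The choice $\tau=1/(2s)$ gives $|\cE(w)-\cE(\bar u)|^2\le8s\delta$.

Now attach to $w$ and to $\bar u$ their costates with the same terminal value $\lambda$. They solve~\eqref{ham} with defects $\xi$ and $0$. Lemma~\ref{lem:stab}, applied at the terminal time with $R=\rho$, gives
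\[
\|w-\bar u\|\le C\big(|\cE(w)-\cE(\bar u)|+\|\xi\|\big)\le C\sqrt{s\delta}.
\]
This is~\eqref{growth} with a constant at most $Cs$.\qed

\subsection{Proof of Lemma~\ref{lem:abp}}\label{a:abp}
Let $P_s$ be the set of $q\in Q$ such that $Y(q)\in\Omega$ and~\eqref{touch} holds for $(y,\lambda)=(Y(q),\ell(q))$. These conditions are closed, so $P_s$ is compact. By Lemma~\ref{lem:growth} and~\eqref{param}, every pair $(y,\lambda)$ satisfying~\eqref{touch} with $y\in\Omega$ comes from a point of $P_s$. In particular, $\Gamma_s=Y(P_s)$ is compact.

If $V_\kappa$ is differentiable at $y\in\Gamma_s$, then~\eqref{touch} forces $\lambda=\nabla V_\kappa(y)$. Since $(Y(q),\ell(q))$ determines $q$, almost every $y\in\Gamma_s$ has exactly one preimage in $P_s$. The area formula gives
\begin{equation}\label{area}
\vol(\Gamma_s)=\int_{P_s}|\det DY|\,dq.
\end{equation}

Given $z\in\Omega$, let $y$ minimize $V_\kappa+\frac s2|\cdot-z|^2$ over $\R^d$. Then $V_\kappa(y)\le V_\kappa(z)$, so $y\in\Omega$. Expanding the square shows that this minimality is equivalent to~\eqref{touch} with $\lambda=s(z-y)$. Therefore
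\[
\Omega\subset Z_s(P_s),\qquad Z_s:=Y+\ell/s.
\]
The matrices $DY$ and $D\ell$ are bounded by $C$ almost everywhere on $Q$, so $|\det DZ_s-\det DY|\le C/s$. The area formula and~\eqref{area} now yield
\[
\vol(\Omega)\le\int_{P_s}|\det DZ_s|\,dq\le\vol(\Gamma_s)+C/s.
\]
As $\Gamma_s\subset\Omega$, the lemma follows.\qed

\subsection{Proof of Proposition~\ref{pro:bv}}\label{a:bv}
We keep the notation of Section~\ref{a:abp}, and set
\[
W_s(z):=\min_y\{V_\kappa(y)+\tfrac s2|y-z|^2\}.
\]
The function $W_s-\frac s2|\cdot|^2$ is concave, and $W_s$ increases to $V_\kappa$ as $s\to\infty$. For $q\in P_s$, the vector $\ell(q)$ is a supergradient of $W_s$ at $Z_s(q)$. In particular, $|\nabla W_s|\le2\kappa$ almost everywhere on $\Omega$.

We use Alexandrov's theorem in the following form~\cite{aa}. One has $D^2W_s=M_s\,dz-\nu_s$, where $\nu_s$ is a singular positive semidefinite measure. At almost every $z$, all supergradients at $z'$ equal $\nabla W_s(z)+M_s(z)(z'-z)+o(|z'-z|)$.

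Let $P'$ consist of the density points $q\in P_s$ at which $Z_s$ and $\ell$ are differentiable and for which $Z_s(q)$ is such a point $z$. Then $Z_s(P')$ covers almost all of $\Omega$, and $M_s(Z_s(q))DZ_s(q)=D\ell(q)$ on $P'$. Multiplying by the adjugate of $DZ_s$ and changing variables,
\[
\int_\Omega\|M_s\|\,dz\le\int_{P'}\|D\ell\operatorname{adj}(DZ_s)\|\,dq\le C,
\]
uniformly in $s\ge1$.

Let $O$ be the open $1/16$-neighborhood of $\cC_\kappa$. Take a smooth cutoff $0\le\chi\le1$ supported in $\Omega$, with $\chi=1$ on $O$ and $|\nabla\chi|\le C$. Then
\[
\int\chi\,d\operatorname{tr}\nu_s=\int\big(\chi\operatorname{tr}M_s+\langle\nabla\chi,\nabla W_s\rangle\big)dz\le C.
\]
So $D^2W_s$ has total variation at most $C$ on $O$. Letting $s\to\infty$, the same holds for $D^2V_\kappa$. For $|\zeta|<1/16$, it follows that
\[
\int_{\cC_\kappa}|\nabla V_\kappa(y+\zeta)-\nabla V_\kappa(y)|\,dy\le C|\zeta|.
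\]
By Lemmas~\ref{lem:growth} and~\ref{lem:abp}, for almost every $y\in\cC_\kappa$ the control $\bar u_y$ satisfies~\eqref{stat} with $\lambda=\nabla V_\kappa(y)$. For two such targets, Lemma~\ref{lem:stab} gives
\[
\|\bar u_{y'}-\bar u_y\|_\infty\le C\big(|y'-y|+|\nabla V_\kappa(y')-\nabla V_\kappa(y)|\big).
\]
This proves the claim for $|\zeta|<1/16$. For larger $\zeta$, use $\|\bar u_y\|_\infty\le\rho\|B\|_\infty$.\qed

\subsection{Proof of Proposition~\ref{pro:dim}}\label{a:dim}
If $u=D\cE(u)^*\lambda$ and $\|u\|\le r$, then $|\lambda|\le r/\sqrt\mu<\kappa/2$. This has two consequences.

First, let $y\in\cR_r$, and let $u$ minimize $\frac12\|u\|^2+\frac\kappa2|\cE(u)-y|$. Then $\|u\|\le r$. If $\cE(u)\ne y$, stationarity would give a multiplier of norm $\kappa/2$. So $\cE(u)=y$, which proves~\eqref{calm}, and $y\in\cC_\kappa$. Second, if $V_\kappa(y)\le r^2/2$, a minimizer of $\phi_y$ satisfies~\eqref{stat} with $S(\lambda)=0$. Hence $\cR_r=\{V_\kappa\le r^2/2\}$.

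Let $y\in\Gamma_s\cap\cR_r$, with $\lambda$ as in~\eqref{touch} and minimizer $\bar u$. Evaluate $\phi_{y+\zeta}$ at $\bar u+D\cE(\bar u)^*\cM(\bar u)^{-1}\zeta$ if $|\zeta|\le1$, and at $\bar u$ otherwise. This gives
\[
V_\kappa(y+\zeta)\le V_\kappa(y)+\langle\lambda,\zeta\rangle+\tfrac K2|\zeta|^2\qquad\forall\zeta\in\R^d,
\]
where $K$ depends only on $r$, $\mu$ and the data. Put $F:=V_\kappa/s+\frac12|\cdot|^2$, $z:=y+\lambda/s$ and $a:=1+K/s$. Then
\[
0\le F(y+\zeta)-F(y)-\langle z,\zeta\rangle\le\tfrac a2|\zeta|^2.
\]
Let $(y',z')$ be a second such pair. Compare the lower bound from $y'$ with the upper bound from $y$ at the point $y+\zeta$. Then exchange the roles at the point $y'-\zeta$, and add. The result is
\[
2\langle z'-z,\zeta\rangle\le\langle z'-z,y'-y\rangle+a|\zeta|^2.
\]
The choice $\zeta=(z'-z)/a$ gives $|z'-z|\le a|y'-y|$.

Thus $y\mapsto z$ is $a$-Lipschitz on $\Gamma_s\cap\cR_r$. Since $\cR_r$ is a sublevel set of $V_\kappa$, the minimization used in Section~\ref{a:abp} shows that the image of this map contains $\cR_r$. Therefore $\vol(\cR_r)\le a^d\vol(\Gamma_s\cap\cR_r)$, and
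\[
\vol(\cR_r\setminus\Gamma_s)\le(1-a^{-d})\vol(\cR_r)\le\frac{Kd}s\vol(\cR_r).
\]
Lemma~\ref{lem:growth}, whose constant does not depend on $d$, completes the proof.\qed

\end{document}
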